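\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Qcov}{\mathcal{Q}}
\newcommand{\Qacc}{\mathcal{Q}^{\mathrm{acc}}}

\title{On the Query Complexity of Calibrated Generation\\ with Uncalibrated Verifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A process verifier can make it cheap to find a string that satisfies a constraint. It is harder to sample from the language model conditioned on the constraint, a task known as \emph{calibrated generation}. Standard guarantees assume that the verifier's scores already approximate the probability of eventual success. We study verifiers whose outputs become useful only after an \emph{unknown} readout from a class $\F$ is applied. For every class, the worst-case query complexity is governed by one parameter $d$: the size of the largest diagonally dominant matrix that $\F$ can form after a rescaling of columns. Suppose that at each position some readout underweights the target distribution by at most a factor $\kappa$, outside $1\%$ of the target's mass. Then $O(\kappa dD^2)$ queries to the next-token distribution give a sample of length $D$ with total variation error $0.1$. Conversely, $\Omega(\kappa dD^2/\log^4(\kappa dD))$ queries are necessary, even with a perfect binary process verifier. The lower bound assumes at least three tokens, $\kappa\ge12$, $D\ge100\log_2^2(2\kappa dD)$, and that constraints of probability $2^{-D}$ are allowed. As a consequence, a linear probe on $r$ features needs no training: the existence of good weights suffices, at an overhead of $O(r)$. For a logistic probe the overhead can be exponential.
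\end{abstract}

\section{Introduction}

Many inference-time algorithms pair a pretrained language model, the \emph{generator}, with a \emph{process verifier} that inspects partial outputs. \citet{botta} proposed measuring such algorithms by the number of calls to the generator. They showed that a verifier which recognizes completable prefixes can save exponentially many calls when the goal is one valid string. They also showed that tokenwise rejection sampling distorts the relative probabilities of valid strings. They asked which conditions on a verifier are realistic, and which are necessary, for removing this distortion, since a verifier cannot always be expected to return calibrated probabilities.

Later work gave sufficient conditions. Call the probability that the generator completes a prefix successfully its \emph{value}. If the verifier's score approximates the value, then stochastic backtracking \citep{rohatgi} and sequential Monte Carlo \citep{zhu,golowich} sample efficiently. These results assume that the verifier's output has already been converted into an estimate of the value. A real verifier may provide less: a score on an unknown scale, several scores of unknown reliability, or a hidden representation with no trained head. Fitting the missing conversion by regression on rollouts is difficult when almost no rollout succeeds.

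We model this situation by a class $\F$ of possible conversions, which we call \emph{readouts}. The algorithm is told that some readout is good at each position, with distortion at most $\kappa$ (Definition~\ref{def:good}). It is not told which one. We define the \emph{dominance dimension} $d$ of $\F$ and prove the following for strings of length $D$.
\begin{itemize}
\item \emph{Small dimension is sufficient.} For every class, $O(\kappa dD^2/\varepsilon)$ calls to the next-token distribution give total variation error $\varepsilon+3\delta$, where $\delta$ is the target mass on which the good readouts fail (Theorem~\ref{thm:upper}). The algorithm does no training and tests the constraint only on complete strings. It also works from sampled tokens, at an extra factor $C$, if no token raises the value by more than a factor $C$.
\item \emph{Small dimension is necessary.} For every class, the dependence on $\kappa$, $d$ and $D$ is optimal up to logarithmic factors at $\delta=0.01$ and error $0.1$ (Theorem~\ref{thm:lower}). This holds with three or more tokens when $\kappa\ge12$, $D\ge100\log_2^2(2\kappa dD)$, and exponentially rare constraints are allowed. For classes closed under addition and $d\ge4000$, the bound holds with $\sqrt d$ in place of $d$ even if some readout approximates the value at every prefix (Theorem~\ref{thm:lower-acc}).
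\item \emph{The dimension shows which verifiers need training.} Linear probes on $r$ features have dimension exactly $r$. Logistic probes of norm $K$ have dimension $e^{\Omega(\min\{r,K\})}$ (Section~\ref{sec:examples}).
\end{itemize}
This answers the question of \citet{botta} in a worst-case sense. For rare constraints and $12\le\kappa\le\operatorname{poly}(D)$, a readout class permits calibrated generation with polynomially many calls if and only if its dimension is polynomial.

\section{Setup and notation}

Let $\Sigma$ be a finite vocabulary and $D\ge2$ the output length. We write $x_{1:t}$ for the first $t$ tokens of $x$, $\varnothing$ for the empty string, and $\circ$ for concatenation. A generator specifies a next-token distribution $p(\cdot\mid s)$ at each prefix $s$, and hence a distribution $p$ on $\Sigma^D$.

\begin{definition}[Generator oracles]
On input $s$, the \textbf{distribution oracle} returns the vector $p(\cdot\mid s)$, and the \textbf{sampling oracle} returns a fresh draw from it. Any prefix may be queried.
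\end{definition}

A call to the distribution oracle is one forward pass of the model. We use this oracle unless we say otherwise.

\begin{definition}[Calibrated generation]
Let $A\subseteq\Sigma^D$ have probability $Z=p(A)>0$. \textbf{Calibrated generation with error $\varepsilon$} means producing an output whose law is within total variation distance $\varepsilon$ of $p_A(x)=p(x)\mathbf 1(x\in A)/Z$. The algorithm may test complete strings for membership in $A$.
\end{definition}

For $B\subseteq\Sigma^D$, let $V_B(s)$ be the probability that the generator, started from $s$, ends in $B$. The \emph{value} of $s$ is $V(s)=V_A(s)$. Under $p_A$, the prefix $s$ has probability $p(s)V(s)/Z$.

\begin{definition}[Verifier and readouts]
A \textbf{verifier} is a map $\phi$ from prefixes to $\Y\cup\{\bot\}$, where $\Y$ is any set of labels and $\bot$ means rejection. A \textbf{readout class} is a set $\F$ of functions $\Y\to[0,\infty)$, not all zero, extended by $f(\bot)=0$. We always include all positive multiples of its members.
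\end{definition}

A label may be a bit, a score, a feature vector, or the prefix itself. We use two notions of a good verifier.

\begin{definition}[Covering and accurate verifiers]\label{def:good}
Let $\kappa\ge1$. The verifier is \textbf{$(\F,\kappa,\delta)$-covering} if there are $f_0,\dots,f_{D-1}\in\F$, with means $\mu_t=\E_{x\sim p}f_t(\phi(x_{1:t}))>0$, such that with probability at least $1-\delta$ over $x\sim p_A$,
\begin{equation}\label{eq:cover}
\frac{V(x_{1:t})}{Z}\le\kappa\,\frac{f_t(\phi(x_{1:t}))}{\mu_t}\qquad\text{for all }0\le t<D.
\end{equation}
It is \textbf{$(\F,\kappa)$-accurate} if there are $f_0,\dots,f_{D-1}\in\F$ with $V(s)\le f_t(\phi(s))\le\kappa V(s)$ for every prefix $s$ of length $t<D$ and positive probability.
\end{definition}

Condition \eqref{eq:cover} says that reweighting the generator by $f_t\circ\phi$ gives the prefix at least $1/\kappa$ of its target probability. An accurate verifier is covering with $\delta=0$, because $\mu_t\le\kappa Z$. For a single known readout, these are versions of the coverage condition of \citet{golowich} and the uniform error condition of \citet{rohatgi}. Here the $f_t$ are unknown, and they may be unrelated across positions.

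\begin{definition}[Dominance dimension]\label{def:dim}
Let $z\in[0,1]$. A \textbf{dominant system} at scale $z$ consists of labels $y_1,\dots,y_n\in\Y$, readouts $f_1,\dots,f_n\in\F$, and positive weights $a_1,\dots,a_n\in[z,1]$ such that
\begin{equation}\label{eq:dom}
a_if_i(y_i)>\sum_{j\ne i}a_jf_i(y_j)\qquad\text{for every }i.
\end{equation}
The \textbf{dominance dimension} $\dim_z(\F)$ is the supremum of the sizes $n$ of such systems.
\end{definition}

In words, each readout puts most of the weight on its own label. Any subset of a dominant system is dominant, and $\dim_z(\F)\ge1$. The scale $z$ will be a known lower bound on $Z$. The choice $z=0$ assumes no such knowledge.

\begin{definition}[Query complexity]
Fix $\Sigma$. Consider algorithms that know $\F,\kappa,D,z$ and have error at most $0.1$ on every task with $Z\ge z$ and an $(\F,\kappa,0.01)$-covering verifier. Let $\Qcov(\F,\kappa,D,z)$ be the infimum, over these algorithms, of the worst-case expected number of generator calls. Define $\Qacc(\F,\kappa,D,z)$ in the same way for $(\F,\kappa)$-accurate verifiers.
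\end{definition}

Algorithm~\ref{alg:main} is our sampler. It maintains a population of weighted prefixes, called \emph{particles}. The ratio $w_i/u_i$ is the largest share of the population that any readout gives to particle $i$. This is its \emph{sensitivity} in the sense of \citet{langberg}. A particle is likely to be extended if even one readout regards it as important.

\begin{algorithm}[ht]
\caption{Sampling with an unknown readout}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} generator, verifier $\phi$, class $\F$, length $D$, scale $z\in[0,1]$, rate $N\ge1$
\STATE $P_0\gets\{(\varnothing,1)\}$
\FOR{$t=0,\dots,D-1$}
\STATE Write $P_t=\{(s_i,w_i)\}_i$, compute $y_i=\phi(s_i)$, and let $P_{t+1}$ be empty
\FOR{each particle $i$, independently}
\STATE $u_i\gets\inf\big\{\sum_jw_jf(y_j)/f(y_i):f\in\F,\ f(y_i)>0\big\}$, with $\inf\emptyset=\infty$
\STATE $a_i\gets\min\{1,\max\{z,u_i\}\}$ and $\pi_i\gets\min\{1,Nw_i/a_i\}$
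\STATE \textbf{Extend:} with probability $\pi_i$, query $p(\cdot\mid s_i)$ and add $\big(s_i\circ\sigma,\ w_i\,p(\sigma\mid s_i)/\pi_i\big)$ to $P_{t+1}$ for every token $\sigma$ with $p(\sigma\mid s_i)>0$
\ENDFOR
\ENDFOR
\STATE Return a string of $P_D$ that lies in $A$, chosen proportionally to weight, or \texttt{FAIL} if there is none
\end{algorithmic}
\end{algorithm}

With the sampling oracle, the extension step changes. It draws a $\mathrm{Poisson}(Nw_i/a_i)$ number of independent tokens $\sigma\sim p(\cdot\mid s_i)$ and adds $(s_i\circ\sigma,a_i/N)$ for each. Apart from the root, each generator call leads to at most $|\Sigma|$ verifier or membership calls in the first version, and to one in the second.

\section{Calibrated generation is hard when the dimension is large}\label{sec:hard}

The hard tasks all use one constraint: among the tokens $0$, $1$ and $\#$, never emit $\#$. The algorithm may know this constraint in advance, so a perfect binary process verifier gives it no further information. The letter $c$ denotes a positive absolute constant.

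\begin{theorem}\label{thm:lower}
Let $|\Sigma|\ge3$, $\kappa\ge12$ and $0\le z\le2^{-D}$. Let $\F$ be any readout class, let $d\le\dim_z(\F)$ be a positive integer, and put $\Lambda=\log_2(2\kappa dD)$.
\begin{enumerate}
\item If $D\ge100\Lambda^2$, then $\Qcov(\F,\kappa,D,z)\ge c\,\kappa dD^2/\Lambda^4$.
\item For every $D\ge2$, we have $\Qcov(\F,\kappa,D,z)\ge c\min\{d,2^{D/2}\}$.
\end{enumerate}
\end{theorem}

The idea is to divide the prefixes into \emph{lanes} that carry the labels of a dominant system. One hidden lane survives slightly more often than the others and ends up with almost all of the target mass. Whichever lane is hidden, some readout covers it. We first construct the generators, without reference to $\F$.

\begin{lemma}\label{lem:family}
Let $n,k\ge2$ be powers of two and let $a_1\ge\dots\ge a_n>0$. Suppose $\Lambda\ge\log_2(nkD)$ and $D\ge100\Lambda^2$. For $A=\{0,1\}^D$, there is a finite family of generators over $\{0,1,\#\}$, with a common assignment of some prefixes of length less than $D$ to lanes $1,\dots,n$, such that unassigned prefixes of length less than $D$ have value zero and the following hold.

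Fix a member and a length $t<D$. For each lane $j$ present at that length, let $p_j$ be its total probability and $v_j$ its probability-weighted average value.
\begin{enumerate}
\item[(a)] There is a set $G\subseteq A$, not depending on $t$, with $p_A(G)\ge0.99$. Its length-$t$ prefixes lie in a single lane $j$, and $p_l/p_j\le a_l/a_j$ for every lane $l$.
\item[(b)] Every length-$t$ prefix in a lane $j$ has value in $[v_j/3,\,kv_j]$.
\item[(c)] For every lane $l$ present at length $t$, we have $\sum_ja_jv_j\le201n\,a_lv_l$.
\item[(d)] $Z\ge2^{-D/2}a_n/a_1$.
\end{enumerate}
Any algorithm with error at most $0.1$ on all members makes at least $10^{-6}\,nkD^2/\Lambda^4$ expected calls on some member.
\end{lemma}

\begin{proof}
\emph{Parameters.} Put
\[
h=\log_2n,\qquad b=\lceil\log_2(nk^2D^2)\rceil,\qquad M=2^b,\qquad m=M/k,\qquad T=\Big\lfloor\frac{D-h-1}{b+1}\Big\rfloor .
\]
Then $m$ is an integer with $m\ge nkD^2$. The hypotheses give $h+1\le\Lambda$, $b+1\le3\Lambda$ and $\ln(200n)\le\Lambda$. Hence $T\ge D/(4\Lambda)\ge25\Lambda$. For an integer $\Delta\ge0$, let
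\[
\rho=\frac1k+\Big(1-\frac1k\Big)\frac mM,\qquad
\rho'=\frac1k+\Big(1-\frac1k\Big)\frac{m+\Delta}M,\qquad H=(\rho'/\rho)^T .
\]
We have $\rho'/\rho=1+\beta\Delta/m$, where $\beta=(k-1)/(2k-1)\in[1/3,1/2]$. Take the least $\Delta$ with $H\ge100n$. Increasing $\Delta$ by one multiplies $H$ by at most $e^{T/(2m)}\le2$, so $H\le200n$. Therefore $\beta\Delta/m\le e^{\Lambda/T}-1\le2\Lambda/T$, and
\begin{equation}\label{eq:delta}
\Delta/m\le24\Lambda^2/D\le1/4.
\end{equation}
In particular, $1/k\le\rho\le\rho'\le3/k$.

\emph{Construction.} Fix a hidden index $I\in[n]$. The generator runs in three stages.
\begin{enumerate}
\item The empty prefix is in lane $1$. At length $t<h$, a prefix in lane $j\le2^t$ emits $0$ with probability $1/2$ and stays in lane $j$. It emits $1$ with probability $a_{j+2^t}/(2a_j)$ and moves to lane $j+2^t$. Otherwise it emits $\#$. Thus, at length $t\le h$, each lane $j\le2^t$ is one prefix of probability $2^{-t}a_j/a_1$. There are no later changes of lane.
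\item There follow $T$ blocks of $b+1$ tokens. A block starts with $b$ uniform bits, which lead to one of $M$ prefixes called \emph{gates}. An \emph{open} gate emits $0$. Any other gate emits $0$ with probability $1/k$ and $\#$ otherwise. Among the $M$ gates below each prefix that starts a block, exactly $m+\Delta$ are open in lane $I$, and exactly $m$ are open in every other lane.
\item The generator pads with zeros to length $D-1$. In lane $j$, the last token is $0$ with probability $a_n/a_j$ and $\#$ otherwise.
\end{enumerate}
A prefix is unassigned if it contains $\#$, or has a $1$ directly after a gate or in the padding. At such a prefix the generator emits $\#$. The family consists of all choices of $I$ and of the open gates.

\emph{Properties.} Each final lane $j\ne I$ contributes $U=a_n\rho^T/(na_1)$ to $Z$, and lane $I$ contributes $HU$. Hence $nU\le Z\le201nU$. Also $\rho^T\ge k^{-T}\ge2^{-bT/2}\ge2^{-D/2}$, which proves (d).

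Let $G$ consist of the positive-probability strings of $A$ that finish in lane $I$. Then $p_A(G)=H/(H+n-1)\ge0.99$. At each length there is a $\gamma>0$ with $p_j=\gamma a_j$ for all lanes, except that $p_I=\gamma a_I(\rho'/\rho)^q$ after $q$ completed blocks. This proves (a).

It also gives $\gamma\sum_ja_jv_j\le\sum_jp_jv_j=Z\le201nU$. In the other direction, $\gamma a_lv_l\ge U$ for every lane $l$. Indeed, if $p_l=\gamma a_l$, this quantity is the lane's contribution to $Z$, and for lane $I$ after $q$ blocks it equals $U(\rho'/\rho)^{T-q}$. This proves (c).

Inside a block, the value of a prefix is a factor common to its lane times the average probability of passing a gate below it. That average lies in $[1/k,1]$, and its mean over the lane is $\rho$ or $\rho'$. Outside the blocks, values are constant on each lane. This proves (b).

\emph{Query bound.} Suppose an algorithm has error at most $0.1$ and makes at most $Q$ expected calls on every member. Abort it if it attempts more than $L=\lfloor10Q\rfloor$ calls. It still outputs a string in lane $I$ with probability at least $0.99-0.1-0.1=0.79$. If $L>m/4$, the claimed bound holds, so assume $L\le m/4$.

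Let $\mathbb P_i$ be the law of the algorithm's randomness and transcript when $I=i$ and the sets of open gates are independent and uniform. Let $\mathbb P_0$ be the same law when all lanes have $m$ open gates in each group of $M$. Only a first query to a gate in lane $i$ has different conditional laws under $\mathbb P_0$ and $\mathbb P_i$. Suppose $g<L$ gates of its group have been queried and $o$ were open. The new gate is open with respective probabilities
\[
\alpha=\frac{m-o}{M-g},\qquad\alpha'=\frac{m+\Delta-o}{M-g}.
\]
Here $3m/(4M)\le\alpha'\le5/7$ and $\alpha'-\alpha\le8\Delta/(7M)$. By \eqref{eq:delta}, the Kullback--Leibler divergence between the two answers is at most
\[
\frac{(\alpha-\alpha')^2}{\alpha'(1-\alpha')}\le\frac7k\Big(\frac\Delta m\Big)^2\le\eta,\qquad\text{where }\eta=\frac{4032\,\Lambda^4}{kD^2}.
\]
Each query lies in at most one lane, so the chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le L\eta$. Pinsker's and Jensen's inequalities now give
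\[
0.79\le\frac1n\sum_{i=1}^n\mathbb P_i(\text{the output is in lane }i)\le\frac1n+\sqrt{\frac{L\eta}{2n}}.
\]
Since $n\ge2$, we get $10Q\ge L\ge0.16\,n/\eta$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Tokens outside $\{0,1,\#\}$ get probability zero and are treated like $\#$. Take a dominant system of size $d$. At least half of its weights lie in one of the intervals $[z,\sqrt z]$ and $[\sqrt z,1]$. From these members, choose a subsystem whose size is a power of two and at least $d/4$. List each chosen member twice and sort by decreasing weight. This gives triples $(y_j,f_j,a_j)_{j\le n}$ with $\max\{2,d/2\}\le n\le2d$ and $a_n/a_1\ge\sqrt z$. By \eqref{eq:dom},
\begin{equation}\label{eq:four}
\sum_{l\le n}a_lf_j(y_l)<4a_jf_j(y_j)\qquad\text{for every }j.
\end{equation}

For part 1, let $k$ be the largest power of two with $k\le\kappa/6$, and apply Lemma~\ref{lem:family}. The verifier returns $y_j$ on lane $j$ and $\bot$ elsewhere. It is the same for all members, so calls to it reveal nothing. By (d), $Z\ge2^{-D/2}\sqrt z\ge z$.

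At length $t$, use the readout $f_j$ of the lane $j$ in (a). By (a) and \eqref{eq:four}, its mean is $\mu_t=\sum_lp_lf_j(y_l)\le4p_jf_j(y_j)$. By (b), every length-$t$ prefix $s$ in that lane satisfies
\[
\frac{V(s)}Z\le\frac{kv_j}Z\le\frac k{p_j}\le4k\,\frac{f_j(y_j)}{\mu_t}.
\]
So \eqref{eq:cover} holds on $G$, and the verifier is $(\F,\kappa,0.01)$-covering. Since $nk\ge\kappa d/24$, part 1 follows from the lemma.

For part 2, discard triples if necessary so that $n\le2^{\lfloor D/2\rfloor}$. We can keep $n$ a power of two with $n\ge\frac12\min\{d,2^{D/2}\}$ and $n\ge2$. Use the first stage of the construction, and then pad with zeros to length $D-1$. The last token is $0$ in lane $I$ and $\#$ in all other lanes. Then $Z=a_I/(na_1)\ge z$. Each lane has one prefix at each length, so the calculation above applies with $k=1$ and the verifier is covering. A generator call reveals at most whether one given lane is $I$. For uniform $I$, an algorithm making at most $L$ calls therefore outputs the valid string with probability at most $(L+1)/n$. Aborting after $10Q$ calls gives $0.8\le(10Q+1)/n$, so $Q\ge0.03n$.
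\end{proof}

\begin{remark}
Each factor in part 1 has its own source. There are about $d$ lanes to test. The hidden lane has a relative advantage of about $1/D$ per block, up to logarithms, and detecting it takes about $D^2$ open gates. Only about one gate in $\kappa$ is open.
\end{remark}

The covering condition is weak, and one might hope that a stronger condition would make the dimension irrelevant. For classes closed under addition, even pointwise accuracy does not.

\begin{theorem}\label{thm:lower-acc}
Under the hypotheses of part 1 of Theorem~\ref{thm:lower}, suppose also that $\F$ is closed under addition and $d\ge4000$. Then $\Qacc(\F,\kappa,D,z)\ge c\,\kappa\sqrt d\,D^2/\Lambda^4$.
\end{theorem}

\begin{proof}
As before, take a dominant system of size $d'\ge d/2$ whose smallest weight is at least $\sqrt z$ times its largest. Scale the readouts so that $a_if_i(y_i)=1$. Let $n\ge2$ be the largest power of two with $n\le\sqrt{d/806}$.

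Join distinct $i,j$ by an edge if $a_jf_i(y_j)$ or $a_if_j(y_i)$ exceeds $1/(201n)$. By \eqref{eq:dom}, there are fewer than $201nd'$ edges. A graph with $d'$ vertices and average degree $\bar d$ has an independent set of size at least $d'/(\bar d+1)$, by Tur\'an's theorem. Here this is at least $d'/(402n+1)\ge n$. Keep $n$ such members and sort them by weight.

Apply Lemma~\ref{lem:family} with one lane for each member. Choose $k$ and the verifier as in the previous proof; again $Z\ge z$. At length $t$, use the readout $f=k\sum_ja_jv_jf_j\in\F$, summing over the lanes present. By (c),
\[
kv_l\le f(y_l)\le kv_l+\frac{k}{201n\,a_l}\sum_ja_jv_j\le2kv_l.
\]
With (b), this gives $V(s)\le f(\phi(s))\le6kV(s)$ on every lane. On unassigned prefixes both sides vanish. The verifier is therefore $(\F,\kappa)$-accurate, and the lemma gives the bound.
\end{proof}

\section{Calibrated generation is easy when the dimension is small}\label{sec:easy}

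We now show that Algorithm~\ref{alg:main} matches Theorem~\ref{thm:lower}. The upper bound places no restriction on the vocabulary or on the relative sizes of the parameters.

\begin{theorem}\label{thm:upper}
Suppose $Z\ge z$, $d=\dim_z(\F)<\infty$, and the verifier is $(\F,\kappa,\delta)$-covering. With either oracle, Algorithm~\ref{alg:main} makes at most $9NdD$ expected generator calls.
\begin{enumerate}
\item With the distribution oracle, its error is at most $3\delta+4\kappa D/N$.
\item With the sampling oracle, its error is at most $3\delta+4C\kappa D/N$, provided that $V(s\circ\sigma)\le CV(s)$ whenever $p(s\circ\sigma)>0$.
\end{enumerate}
For $\varepsilon\in(0,1)$, error $3\delta+\varepsilon$ therefore costs at most $36\kappa dD^2/\varepsilon$ expected calls in the first case, and $C$ times that in the second.
\end{theorem}

The algorithm protects every particle that some readout considers important. The next lemma shows that this is affordable. If too many particles needed protection, a random subset of them would contain a large dominant system.

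\begin{lemma}\label{lem:size}
For any finite population with positive weights, the numbers $a_i$ in Algorithm~\ref{alg:main} satisfy
\[
\sum_i\frac{w_i}{a_i}\le8\dim_z(\F)+\sum_iw_i.
\]
\end{lemma}

\begin{proof}
Let $J=\{i:u_i<1\}$. Particles outside $J$ have $a_i=1$ and contribute at most $\sum_iw_i$. For $i\in J$, we have $0<w_i\le u_i\le a_i$. Hence there is $f_i\in\F$ with $f_i(y_i)>0$ and
\[
\sum_jw_jf_i(y_j)\le2a_if_i(y_i).
\]
Mark each $j\in J$ independently with probability $w_j/(4a_j)$. Let $S_i$ be the sum of $a_jf_i(y_j)$ over the marked $j\ne i$. Then $\E S_i\le a_if_i(y_i)/2$. By Markov's inequality, the event $S_i<a_if_i(y_i)$ has probability at least $1/2$, and it is independent of whether $i$ is marked.

The marked indices for which this event holds form a dominant system at scale $z$. Their expected number is at least $\sum_{i\in J}w_i/(8a_i)$, and their number never exceeds $\dim_z(\F)$.
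\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We treat both oracles together, setting $C=1$ for the distribution oracle. For a function $g$ on $\Sigma^t$, write $P_t(g)=\sum_iw_ig(s_i)$. Both extension steps satisfy
\[
\E[P_{t+1}(g)\mid P_0,\dots,P_t]=\sum_iw_i\sum_\sigma p(\sigma\mid s_i)\,g(s_i\circ\sigma).
\]
Consequently $\E P_t(g)=\E_{x\sim p}\,g(x_{1:t})$, and $P_t(V_B)$ is a martingale for each $B\subseteq\Sigma^D$.

\emph{Cost.} Given $P_t$, step $t$ makes at most $N\sum_iw_i/a_i$ expected calls. Since $\E P_t(1)=1$, Lemma~\ref{lem:size} bounds the expected total by $ND(8d+1)\le9NdD$.

\emph{One step.} Let $G$ be the set of strings in the support of $p_A$ that satisfy \eqref{eq:cover}. Put $g_t=\kappa Z\,(f_t\circ\phi)/\mu_t$ and $\Gamma_t=P_t(g_t)$, so that $\E\Gamma_t=\kappa Z$. If $s_i$ is a prefix of a string in $G$, then $0<V(s_i)\le g_t(s_i)$. The unknown readout $f_t$ is one of the candidates in the definition of $u_i$, so $u_ig_t(s_i)\le\Gamma_t$. As $a_i\le u_i+z$ and $V\le1$, we obtain
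\begin{equation}\label{eq:key}
a_iV(s_i)\le\Gamma_t+Z .
\end{equation}

Fix $B\subseteq G$, and consider the martingales $X_t=P_t(V_G)/Z$ and $Y_t=P_t(V_B)/Z$. They satisfy $0\le Y_t\le X_t$, $X_0\le1$ and $Y_0=p_A(B)$. Write $\Cov_t$ for covariance given $P_0,\dots,P_t$. With the distribution oracle, independence across particles gives
\[
Z^2\Cov_t(X_{t+1},Y_{t+1})=\sum_i\Big(\frac1{\pi_i}-1\Big)w_i^2V_G(s_i)V_B(s_i)\le\frac1N\sum_iw_ia_iV(s_i)V_B(s_i).
\]
With the sampling oracle, the covariance formula for Poisson sums gives
\[
Z^2\Cov_t(X_{t+1},Y_{t+1})=\frac1N\sum_iw_ia_i\,\E_{\sigma\sim p(\cdot\mid s_i)}\big[V_G(s_i\circ\sigma)V_B(s_i\circ\sigma)\big]\le\frac CN\sum_iw_ia_iV(s_i)V_B(s_i).
\]
Only prefixes of strings in $G$ contribute to these sums. By \eqref{eq:key}, in both cases
\begin{equation}\label{eq:cov}
\Cov_t(X_{t+1},Y_{t+1})\le\frac CN\,Y_t\Big(\frac{\Gamma_t}Z+1\Big).
\end{equation}

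\emph{All steps.} We control only the mean of $\Gamma_t$, so we stop the process once $X_t$ becomes large. Let $\tau$ be the first $t$ with $X_t>2$, or $D$ if there is none. For $t<\tau$ we have $Y_t\le2$. The case $B=G$ of \eqref{eq:cov} shows that $X_\tau$, and hence $Y_\tau$, is square integrable. Orthogonality of martingale increments then gives
\begin{equation}\label{eq:total}
\Cov(X_\tau,Y_\tau)=\sum_{t<D}\E\big[\mathbf 1(t<\tau)\Cov_t(X_{t+1},Y_{t+1})\big]\le\frac{2CD(\kappa+1)}N\le\frac{4C\kappa D}N.
\end{equation}

\emph{The output.} Let $R=P_D(\mathbf 1_{A\setminus G})/Z$, so that $\E R\le\delta$. Given the populations, the output lies in $B$ with probability $Y_D/(X_D+R)$, where $0/0$ means $0$. We claim that
\[
\frac{Y_D}{X_D+R}\ge Y_\tau(2-X_\tau)-2R.
\]
If $X_\tau>2$, the right side is at most zero. Otherwise $\tau=D$ and $Y_D\le2$, and the claim follows from the inequality $1/x\ge2-x$ for $x>0$. Taking expectations and using \eqref{eq:total},
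\[
\Pr(\text{output}\in B)\ge Y_0(2-X_0)-\Cov(X_\tau,Y_\tau)-2\delta\ge p_A(B)-\frac{4C\kappa D}N-2\delta.
\]
For an arbitrary $B\subseteq A$, apply this to $B\cap G$ and lose one more $\delta$. The total variation distance is the maximum of $p_A(B)-\Pr(\text{output}\in B)$ over $B\subseteq A$, so the error bounds follow. For the last statement, take $N=4C\kappa D/\varepsilon$.
\end{proof}

Taking $\delta=0.01$ and $\varepsilon=0.07$ in Theorem~\ref{thm:upper}, and comparing with Theorem~\ref{thm:lower}, gives the characterization.

\begin{corollary}\label{cor:main}
Let $|\Sigma|\ge3$, $\kappa\ge12$ and $0\le z\le2^{-D}$. For any class $\F$, put $d=\dim_z(\F)$ and $\Lambda=\log_2(2\kappa dD)$. If $D\ge100\Lambda^2$, then
\[
c\,\kappa dD^2/\Lambda^4\ \le\ \Qcov(\F,\kappa,D,z)\ \le\ 515\,\kappa dD^2.
\]
Without the condition on $D$, we have $c\min\{d,2^{D/2}\}\le\Qcov\le515\,\kappa dD^2$. Hence, if $\F$, $\kappa$ and $z$ vary with $D$ and $\kappa\le\operatorname{poly}(D)$, then $\Qcov$ is polynomially bounded for large $D$ if and only if $d$ is.
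\end{corollary}

For accurate verifiers, the cost of reducing the error is only logarithmic. We use an outer rejection step, as \citet{golowich} do for a known readout.

\begin{theorem}\label{thm:high}
Suppose $Z\ge z$, $d=\dim_z(\F)<\infty$, and the verifier is $(\F,\kappa)$-accurate. For $\varepsilon\in(0,1)$, calibrated generation with error $\varepsilon$ takes $O(\kappa dD^2\log(2/\varepsilon))$ expected calls to the distribution oracle.
\end{theorem}

\begin{proof}
Let $\lambda=4\ln(6/\varepsilon)$ and $N=24\kappa D\lambda$. In the previous proof, take $G$ to be the support of $p_A$ and $g_t=f_t\circ\phi$. Then \eqref{eq:key} and \eqref{eq:cov} still hold, and now $\Gamma_t\le\kappa ZX_t$ always.

For $t<\tau$, given the past, $X_{t+1}-X_t$ is a sum of independent centered terms, one for each particle with $\pi_i<1$. Each has absolute value at most $a_iV(s_i)/(NZ)\le3\kappa/N$, and their variances sum to at most $6\kappa/N$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
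\[
\E\,e^{\pm\lambda(X_\tau-1)}\le e^{6\kappa D\lambda^2/N}=e^{\lambda/4}.
\]
Let $\widehat Z=ZX_D$ be the final weight in $A$, which the algorithm observes. If $|X_\tau-1|\le1/2$, then $\tau=D$. So $\widehat Z\in[Z/2,3Z/2]$ except with probability $2e^{-\lambda/4}=\varepsilon/3$. Also $x\le e^{1-\lambda}e^{\lambda(x-1)}$ for $x>2$, so optional stopping gives
\begin{equation}\label{eq:tail}
\E[X_D\mathbf 1(X_D>2)]\le\E[X_D\mathbf 1(X_\tau>2)]=\E[X_\tau\mathbf 1(X_\tau>2)]\le e^{1-3\lambda/4}\le\varepsilon/3.
\end{equation}

Make one pilot run and call its final weight in $A$ by the name $\widetilde Z$. If $\widetilde Z=0$, output \texttt{FAIL}. Otherwise make up to $\lceil9\ln(3/\varepsilon)\rceil$ further independent runs. Accept the output of a run with probability $\min\{1,\widehat Z/(4\widetilde Z)\}$, and return the first accepted string, or \texttt{FAIL} if there is none.

Suppose $\widetilde Z\in[Z/2,3Z/2]$. A string $x\in A$ has expected final weight $p(x)$, so a run outputs and accepts it with probability at most $p(x)/(4\widetilde Z)$. By \eqref{eq:tail}, a run accepts some string with probability at least $(1-\varepsilon/3)Z/(4\widetilde Z)\ge1/9$. The law of an accepted string is thus at most $p_A/(1-\varepsilon/3)$ pointwise, so it is within $\varepsilon/3$ of $p_A$. All runs are rejected with probability at most $\varepsilon/3$. Including the event of a bad pilot, the error is at most $\varepsilon$. The expected number of runs is at most $10+(\varepsilon/3)\lceil9\ln(3/\varepsilon)\rceil=O(1)$, and each costs at most $9NdD$ in expectation.
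\end{proof}

\section{Readout classes: which verifiers need training}\label{sec:examples}

A single known readout has dimension one. In the range of Corollary~\ref{cor:main}, knowing the good readouts therefore saves a factor $\dim_z(\F)$ in the worst case, up to logarithms. We now compute this factor for several classes.

\subsection{Combining verifiers}

\begin{proposition}\label{prop:closure}
Closing $\F$ under finite sums and pointwise maxima changes neither $\dim_z(\F)$ nor the numbers $u_i$ in Algorithm~\ref{alg:main}. Moreover, $\dim_z(\F\cup\F')\le\dim_z(\F)+\dim_z(\F')$. A class generated from $m$ readouts by positive multiples, sums and maxima has dimension at most $m$.
\end{proposition}

\begin{proof}
Fix positive weights and an index $i$. Consider the ratio $\sum_jw_jf(y_j)/f(y_i)$, taken to be $\infty$ when $f(y_i)=0$. The ratio for $f+g$ is at least the smaller of the ratios for $f$ and $g$. The ratio for $\max\{f,g\}$ is at least the ratio for whichever function is larger at $y_i$. So $u_i$ is unchanged. Condition \eqref{eq:dom} says that this ratio, with weights $a_j$, is less than $2a_i$. Hence the dimension is unchanged too.

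A dominant system for a union splits into one for each class. Finally, multiples of one readout cannot satisfy \eqref{eq:dom} at two indices.
\end{proof}

Thus an ensemble of $m$ verifiers costs a factor $O(m)$, even when the reliable mixture changes at every position.

\begin{remark}
The proposition also recovers a known sampling result. Let the generator be uniform, let $A$ be defined by a nondeterministic automaton with $m$ states, and let $\phi(s)$ be the set of states reachable on $s$. For a fixed suffix, acceptance is a maximum of indicators $\mathbf 1(q\in\phi(s))$, and the value is an average of such maxima. So $\kappa=1$ and $d\le m$, and the $u_i$ can be computed from the $m$ indicators. Theorem~\ref{thm:high} then samples accepted words almost uniformly with polynomially many particles in expectation. A polynomial-time sampler for this problem was first given by \citet{arenas}.
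\end{remark}

\subsection{Linear and logistic probes}

Suppose the verifier returns a vector of $r$ features, such as a hidden state of the generator. Let $\F_{\mathrm{lin}}=\{y\mapsto|\langle\theta,y\rangle|:\theta\in\R^r\}$. Let $\F_{\log}$ consist of the positive multiples of the functions $y\mapsto1/(1+e^{-\langle\theta,y\rangle-\theta_0})$ on the Euclidean unit ball, with $\|\theta\|\le K$ and $|\theta_0|\le K$. Logistic probes are the kind of verifier trained by \citet{botta}.

\begin{proposition}\label{prop:probes}
For every $z\in[0,1]$,
\[
\dim_z(\F_{\mathrm{lin}})=r\qquad\text{and}\qquad\dim_z(\F_{\log})\ge\big\lfloor\min\{e^{r/16},\,e^{K/2}/2\}\big\rfloor .
\]
\end{proposition}

\begin{proof}
For a dominant system of linear probes, the matrix $(a_j\langle\theta_i,y_j\rangle)_{i,j}$ is strictly diagonally dominant, and hence nonsingular. Its rank is at most $r$. Conversely, the standard basis with unit weights gives a system of size $r$.

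For logistic probes, let $n$ be the stated bound. Draw $y_1,\dots,y_n$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, a given pair has inner product above $1/2$ with probability at most $e^{-r/8}$. By a union bound, some choice has no such pair. Define $f_i$ by $\theta=Ky_i$ and $\theta_0=-K$. Then $f_i(y_i)=1/2$, while $\sum_{j\ne i}f_i(y_j)\le(n-1)e^{-K/2}<1/2$.
\end{proof}

\begin{corollary}[Untrained linear probes]\label{cor:linear}
If the verifier is $(\F_{\mathrm{lin}},\kappa,\delta)$-covering, then $O(\kappa rD^2/\varepsilon)$ expected calls to the distribution oracle give error $3\delta+\varepsilon$, however small $Z$ is. Each $u_i$ is the value of a linear program.

Conversely, suppose $r\ge2$, $|\Sigma|\ge3$, $\kappa\ge12$, $z\le2^{-D}$ and $D\ge100\Lambda^2$, where $\Lambda=\log_2(2\kappa rD)$. Then $\Qacc(\F_{\mathrm{lin}},\kappa,D,z)\ge c\,\kappa rD^2/\Lambda^4$.
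\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $z=0$, and note that $u_i=\min\{\sum_jw_j|\langle\theta,y_j\rangle|:\langle\theta,y_i\rangle=1\}$, reading $\bot$ as the zero vector. For the converse, let $n$ be the largest power of two with $n\le r$. Repeat the last paragraph of the proof of Theorem~\ref{thm:lower-acc} with $n$ standard basis vectors and unit weights. All cross terms $f_i(y_j)$ vanish, and on these labels the readout $k\sum_jv_jf_j$ agrees with a single linear probe.
\end{proof}

For logistic probes, in contrast, part 2 of Theorem~\ref{thm:lower} gives a lower bound exponential in $\min\{r,K,D\}$. The two classes have nearly the same number of parameters, so parameter counting does not predict the cost of an unknown readout.

\subsection{Scores on an unknown scale}

The next example shows why the dimension needs the scale $z$.

\begin{proposition}
Let $\F$ be the class of nondecreasing functions $\R\to[0,\infty)$. For $z\in(0,1]$,
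\[
1+\lfloor\log_2(1/z)\rfloor\le\dim_z(\F)\le2+\log_2(1/z).
\]
The class of products $(y,y')\mapsto f(y)g(y')$ with $f,g\in\F$ has infinite dimension at every scale.
\end{proposition}

\begin{proof}
Order a dominant system of size $n\ge2$ so that $y_1\le\dots\le y_n$. Monotonicity and \eqref{eq:dom} give $a_i>\sum_{j>i}a_j$, and therefore $1\ge a_1\ge2^{n-2}z$. For the lower bound, take $y_i=i$, $a_i=2^{1-i}$ and $f_i(y)=\mathbf 1(y\ge i)$. For products, take the labels $(i,-i)$, unit weights, and the readouts $\mathbf 1(y\ge i)\mathbf 1(y'\ge-i)$.
\end{proof}

Take $z=2^{-D}$ in the range of Corollary~\ref{cor:main}. Up to logarithms, a score on a known scale then costs $\kappa D^2$ calls, and a score on an unknown monotone scale costs $\kappa D^3$. A product of two scores on unknown scales costs $2^{\Omega(D)}$.

\section{Related work}

\paragraph{Sampling with approximate values.}
\citet{sinclair} showed that polynomially accurate counting estimates suffice for sampling in self-reducible problems. \citet{rohatgi} adapted their backtracking walk to process verifiers and extended it to average-case errors. \citet{zhu} and \citet{golowich} analyze sequential Monte Carlo with an approximate value function. These results concern one known readout. The closest to Theorem~\ref{thm:upper} is the coverage theorem of \citet{golowich}. In our notation it uses $O(C\kappa D^3/\varepsilon^2)$ samples to reach error $\varepsilon$ plus the sum of the uncovered masses over positions. For one readout, Theorem~\ref{thm:upper} uses $O(C\kappa D^2/\varepsilon)$ samples and has additive term $3\delta$. They also prove that myopic particle methods need $\Omega(\log D/\log\log D)$ particles, even with constant-factor accuracy. Our lower bounds apply to all adaptive algorithms, under the conditions stated in Section~\ref{sec:hard}.

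\paragraph{Sensitivity sampling and sparsification.}
Sensitivities were introduced by \citet{langberg} to approximate all the integrals in a function class with one weighted sample. Bounds on their sum for linear classes are standard in that literature. For $\{0,1\}$-valued classes, Definition~\ref{def:dim} at $z=1$ and $z=0$ corresponds to non-redundancy and chain length. \citet{brakensiek} show that these two quantities govern unweighted and weighted sparsification. Our contribution is to show that diagonal dominance, for arbitrary nonnegative classes, determines the cost of sequential sampling. This holds even when the value function lies outside the class and is only covered by it.

\paragraph{Particle methods and function approximation.}
Population methods for tree search go back at least to \citet{aldous}. Expanding all children and thinning with capped probabilities follows \citet{fearnhead}. Selecting particles by rank is familiar from adaptive multilevel splitting \citep{cerou}. In reinforcement learning, \citet{lattimore} study linear value approximation with additive error, and \citet{foster} study efficient exploration with linear softmax models. We allow a large multiplicative error and an arbitrarily rare binary reward. The change of measure in Lemma~\ref{lem:family} is the usual one for bandit lower bounds \citep{auer}.

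\section{Conclusion}

The dominance dimension measures the cost of not knowing how to read a verifier. Under the covering condition, calibrated generation takes $O(\kappa dD^2)$ generator calls at constant error. In the parameter range of Corollary~\ref{cor:main}, this is optimal up to logarithmic factors for every readout class.

Several questions remain. Under pointwise accuracy, our bounds for classes closed under addition leave a gap between $\sqrt d$ and $d$, and we do not characterize classes without this closure. We have not determined the optimal dependence on $D$ when $Z$ is known to be much larger than $2^{-D}$. Finally, our bounds count queries. The optimization that defines $u_i$ is efficient for ensembles, linear probes and monotone rescalings, but we give no running-time guarantee for a general class.

\begin{thebibliography}{99}

\bibitem[Aldous and Vazirani(1994)]{aldous}
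D.~Aldous and U.~Vazirani. ``Go with the winners'' algorithms. In \emph{FOCS}, 1994.

\bibitem[Arenas et~al.(2021)]{arenas}
M.~Arenas, L.~A. Croquevielle, R.~Jayaram, and C.~Riveros. \#NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. \emph{Journal of the ACM}, 68(6), 2021.

\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Botta et~al.(2025)]{botta}
E.~Botta, Y.~Li, A.~Mehta, J.~T. Ash, C.~Zhang, and A.~Risteski. On the query complexity of verifier-assisted language generation. arXiv:2502.12123, 2025.

\bibitem[Brakensiek and Guruswami(2025)]{brakensiek}
J.~Brakensiek and V.~Guruswami. Redundancy is all you need. In \emph{STOC}, 2025.

\bibitem[C\'erou and Guyader(2007)]{cerou}
F.~C\'erou and A.~Guyader. Adaptive multilevel splitting for rare event analysis. \emph{Stochastic Analysis and Applications}, 25(2), 2007.

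\bibitem[Fearnhead and Clifford(2003)]{fearnhead}
P.~Fearnhead and P.~Clifford. On-line inference for hidden Markov models via particle filters. \emph{Journal of the Royal Statistical Society, Series B}, 65(4), 2003.

\bibitem[Foster et~al.(2025)]{foster}
D.~J. Foster, Z.~Mhammedi, and D.~Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. In \emph{COLT}, 2025.

\bibitem[Golowich et~al.(2026)]{golowich}
N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~J. Foster, and A.~Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

\bibitem[Langberg and Schulman(2010)]{langberg}
M.~Langberg and L.~J. Schulman. Universal $\varepsilon$-approximators for integrals. In \emph{SODA}, 2010.

\bibitem[Lattimore et~al.(2020)]{lattimore}
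T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.

\bibitem[Rohatgi et~al.(2025)]{rohatgi}
D.~Rohatgi, A.~Shetty, D.~Saless, Y.~Li, A.~Moitra, A.~Risteski, and D.~J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

\bibitem[Sinclair and Jerrum(1989)]{sinclair}
A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 82(1), 1989.

\bibitem[Zhu and Lu(2026)]{zhu}
Y.~Zhu and Y.~Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

\end{thebibliography}

\end{document}
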